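\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inference in Conditional Moment Models without a Dual Model:\\ Minimax Rates via Residual Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study inference on linear functionals of solutions to conditional moment restrictions. Over general function classes, existing root-$n$ procedures need correct models for two inverse problems, a primal one and a dual one. We show that the dual model can be dropped, and we determine the cost. Suppose that the primal problem satisfies realizability, closedness, and a source condition, and that the dual problem merely has a bounded solution. We construct an estimator with error $n^{-1/2}+\delta(n/\epsilon_n^2)$, where $\delta(N)$ is the critical radius of the primal classes at sample size $N$ and $\epsilon_n$ is the strong-error rate. The estimator does not use the source parameter $\beta$. Its rate is minimax for every entropy bound, up to a logarithmic factor when $\beta>1$. For classes with logarithmic entropy, such as neural networks, it is asymptotically normal under the rate condition that previously required both models. For entropy $t^{-\gamma}$ the missing model has a price: when $\beta\geqslant1$, the threshold for root-$n$ inference is $\gamma=\sqrt3-1$. Finally, we give one confidence interval of root-$n$ length that is valid whenever either of the two models is correct.
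\end{abstract}

\section{Introduction}

Average effects in nonparametric instrumental variable (IV) regression, in proximal causal inference, and under nonignorable missingness all take the form
\[
\theta_0=\E[\tilde m(W;h_0)],\qquad \T h_0:=\E[h_0(X)\mid Z=\cdot\,]=r_0 ,
\]
with $\tilde m$ a known linear map. Debiased inference on $\theta_0$ brings in a second equation, $\T^*q=a_0$, where $a_0$ is the Riesz representer of the functional. We call the two equations primal and dual.

The theory for general function classes models both equations. \citet{bennett2023source} take a hypothesis class that contains $h_0$, a critic class that contains the projected residuals, and two more classes with the same properties for the dual equation. Let $\delta_n$ bound the critical radii of all four classes, let $\beta$ be the larger of the two source parameters, and put $\alpha=\min\{\beta,1\}/(1+\min\{\beta,1\})$. Their doubly robust (DR) estimator is asymptotically normal when
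\begin{equation}\label{eq:old}
\delta_n^{1+\alpha}=o(n^{-1/2}).
\end{equation}
\citet{tan2026} reach this conclusion without knowing $\beta$, by tuning both fits with the discrepancy principle. Only one of the two problems has to be well posed in these results, but both have to be correctly modeled.

The dual model is the harder one to justify. Subject knowledge may suggest a class for a demand curve. It says little about the solution of an adjoint equation, which changes with the functional and with the law of the instrument. If the dual model is wrong, the available guarantee falls to the plug-in rate $\delta_n$, and confidence intervals lose their justification. We ask whether a dual model is needed at all.

Our answer starts from the fact that the bias of the DR estimator is $\ip{a_0-\T^*q}{\hat h-h_0}$. The weight $q$ therefore only has to balance the possible errors $u=h-\hat h$ of the primal fit. Two obstacles separate this problem from balancing in regression. First, $q$ is a function of $Z$ and $u$ is a function of $X$, so the function to be balanced, $\T u$, is unknown. Estimating it at the usual rate $\delta_n$ would return us to the plug-in rate. We estimate it in $L_1$, where the error shrinks with $\|u\|$. Second, $q$ ranges over all bounded functions, so there is no uniform law of large numbers. We construct $q$ sequentially and control it with a supermartingale.

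We obtain the following results.
\begin{itemize}
\item We estimate $\theta_0$ from the primal model alone at the rate $n^{-1/2}+\Delta_n$, where $\Delta_n$ is the critical radius at the enlarged sample size $n\delta_n^{-2\alpha}$. The estimator adapts to $\beta$ and is asymptotically normal when $\Delta_n=o(n^{-1/2})$. For classes with logarithmic entropy, this is condition \eqref{eq:old} for the primal source parameter.
\item We prove a matching lower bound for every entropy bound, with a logarithmic gap when $\beta>1$. For polynomial entropy it exhibits a range in which root-$n$ inference is possible with a dual model and impossible without one. We also show that boundedness of the dual solution cannot be weakened to a bound in $L_2$.
\item We construct a confidence interval that is uniformly valid over the union of the primal and dual models. The other model may be arbitrarily wrong, and the user need not know which one is correct.
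\end{itemize}

Section \ref{sec:pre} states the assumptions. Section \ref{sec:main} presents the estimator and the three results. All proofs are in the Appendix.

\subsection{Related Work}

\paragraph{Inference on functionals of inverse problems.}
\citet{severini2012} show that solvability of the dual equation is necessary for root-$n$ estimation. Sieve methods \citep{ai2003,chen2015} handle the Riesz representer inside a linear sieve, using undersmoothing and restrictions on the sieve measure of ill-posedness. For general classes, \citet{kallus2021}, \citet{ghassami2022,ghassami2025}, \citet{bennett2023source,bennett2026}, and \citet{tan2026} obtain asymptotic normality by estimating both nuisances in specified classes. Under realizability and closedness on one side only, the guarantee we know of is of the order $\delta_n$ of the weak error \citep{dikkala2020,kallus2021}. \citet{graham2026} show that a uniform source bound on one side makes $\theta_0$ pathwise differentiable.

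\paragraph{Balancing and doubly robust inference.}
When $X=Z$, it is known that a model for the Riesz representer can be replaced by balancing weights \citep{athey2018,hirshberg2021}. \citet{gu2026taming}, \citet{gu2026}, and \citet{hu2026} develop this idea for black-box classes and find sharp rates in the partially linear model. These are the closest precedents for our approach. There the operator is the identity, so the functions to be balanced are known and nothing is ill posed. Inference that survives one inconsistent nuisance is also known for regression nuisances \citep{benkeser2017,vanderlaan2024} and for parametric bridge functions \citep{cui2024}.

\paragraph{Techniques.}
Our pilot is the residual method of \citet{morozov1984} applied to the adversarial loss, and its analysis follows \citet{tan2026}. The $L_1$ step adapts the minimum distance estimate of \citet{yatracos1985}. The sequential step plays multiplicative weights against online gradient descent \citep{freund1999,zinkevich2003}, as is done for multicalibration by \citet{haghtalab2023}, with one learning rate per expert as in \citet{gaillard2014}. The lower bound uses the chi-square method for mixtures \citep{tsybakov2009}; \citet{hu2026} also hide perturbations among orthogonal sign functions.

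\section{Preliminaries}\label{sec:pre}

\textbf{Problem formulation.} The data are $4n$ independent copies of $W\sim P$, with $n\geqslant16$. We split them into samples $I_{\rm fit},I_{\rm reg},I_{\rm bal},I_{\rm eval}$ of size $n$. The variables $X$ and $Z$ are functions of $W$, and $\T:L_2(X)\to L_2(Z)$ is the conditional expectation operator. Two known linear maps define $r_0$ and $a_0$ through $\E[m(W;q)]=\ip{r_0}{q}$ and $\E[\tilde m(W;h)]=\ip{a_0}{h}$. In IV regression, $m(W;q)=Yq(Z)$.

\begin{assumption}[Bounded moments and solutions]\label{asp:bounded}
For all bounded measurable $q$ and $h$,
\[
|m(W;q)|\leqslant\|q\|_\infty,\quad \E[m(W;q)^2]\leqslant\|q\|^2,\quad
|\tilde m(W;h)|\leqslant\|h\|_\infty,\quad \E[\tilde m(W;h)^2]\leqslant\|h\|^2 .
\]
Each of the equations $\T h=r_0$ and $\T^*q=a_0$ has a solution bounded by one.
\end{assumption}

Any other known bounds reduce to these after rescaling $m$ and $\tilde m$. Neither solution has to be unique. We write $h_0$ and $q_0$ for the minimum-norm solutions and set $\theta_0=\ip{a_0}{h_0}$. Every primal solution gives this value, and it also equals $\ip{r_0}{q_0}$. The score
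\[
S(W;h,q)=\tilde m(W;h)+m(W;q)-h(X)q(Z)
\]
satisfies
\begin{equation}\label{eq:bias}
\E[S(W;h,q)]-\theta_0=\ip{a_0-\T^*q}{h-h_0}=\ip{r_0-\T h}{q-q_0}.
\end{equation}

\textbf{The primal model.} An \emph{entropy bound} is a continuous nonincreasing function $J:(0,\infty)\to[\log n,\infty)$ with $J(1)\leqslant n$. We are given such a $J$, a class $\cH$ of functions of $X$, and a class $\cF$ of functions of $Z$, all functions being bounded by one. For each $t>0$ we are also given subsets $\cH_t\subset\cH$ and $\cF_t\subset\cF$ with at most $e^{J(t)}$ elements each. All of these objects may depend on $n$.

\begin{assumption}[Realizability, closedness, and entropy]\label{asp:model}
We have $h_0\in\cH$, and $\T(h_0-h)\in\cF$ for every $h\in\cH$. For every $t>0$, the sets $\cH_t$ and $\cF_t$ are $t$-nets of $\cH$ and $\cF$ in $L_2(P)$.
\end{assumption}

Nets in the supremum norm qualify under every $P$.

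\begin{assumption}[Source condition]\label{asp:source}
We have $h_0=(\T^*\T)^{\beta/2}w_0$ for some $w_0$ with $\|w_0\|\leqslant R$.
\end{assumption}

Let $\mathcal P(\beta,R)$ be the set of laws satisfying Assumptions \ref{asp:bounded}--\ref{asp:source}, where $\beta>0$. These are the primal assumptions of \citet{tan2026}, with three differences. We measure complexity by entropy, we impose the moment bounds on all bounded functions, and we do not project $\T$ on a subspace. On the dual side we keep only the existence of a bounded solution. No procedure below uses $\beta$ or $R$.

\textbf{Rates.} For $N>0$, let the critical radius $\delta(N)$ be the unique solution of $J(\delta)=N\delta^2$. Put
\[
b=\min\{\beta,1\},\qquad \alpha=\frac b{1+b},\qquad \delta_n=\delta(n),\qquad \Delta_n=\delta\bigl(n\delta_n^{-2\alpha}\bigr).
\]
Then $\Delta_n\leqslant\delta_n\leqslant1$, and the defining equations give
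\begin{equation}\label{eq:Delta}
\Delta_n=\delta_n^{1+\alpha}\sqrt{J(\Delta_n)/J(\delta_n)}\ \geqslant\ \delta_n^{1+\alpha}.
\end{equation}
We also use
\[
d(t)=\sqrt{J(t)/n},\qquad \omega_n(s)=\inf_{t>0}\{t+s\,d(t)+d(t)^2\}.
\]

\textbf{Notation.} The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L_2(P)$ and $L_1(P)$. The empirical mean $\E_n$ and norm $\|\cdot\|_{2,n}$ refer to the sample named in the context. The letter $C$ denotes a numerical constant that may change between lines. The map $\operatorname{clip}$ truncates a function pointwise to $[-1,1]$.

\section{Inference via Residual Balancing}\label{sec:main}

We first give a balancing guarantee for an arbitrary primal fit. We then combine it with a discrepancy-based fit, prove that the resulting rate is optimal, and symmetrize the construction.

\subsection{Balancing for Conditional Moment Problems}

Fix $\hat h\in\cH$. The directions to be balanced are indexed by the set $\mathcal I$ of pairs $i=(t,u)$ with
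\[
t\in\{2^{-j}:0\leqslant j\leqslant\lceil\log_2n\rceil\},\qquad d(t)\leqslant1,\qquad u\in\{\pm(h-\hat h):h\in\cH_t\}.
\]
For each pair we estimate $\T u$ on $I_{\rm reg}$. With $\mathcal G_t=\cF_t-\cF_t$, let
\begin{equation}\label{eq:first}
\hat g_i\in\arg\min_{g\in\mathcal G_t}\Gamma_i(g),\qquad
\Gamma_i(g)=\max_{g',g''\in\mathcal G_t}\bigl|\E_n[\{u(X)-g(Z)\}\operatorname{sign}\{g'(Z)-g''(Z)\}]\bigr| .
\end{equation}
On the same sample, define a tolerance, a variance proxy, and a learning rate:
\[
\tau_i=t+d(t)\|u\|_{2,n}+d(t)^2,\qquad \Sigma_i=\|u\|_{2,n}^2+\tau_i,\qquad \eta_i=\frac{\tau_i}{8(K+\kappa^2)\Sigma_i}.
\]
Here $K\geqslant1$ is the numerical constant of Lemma \ref{lem:first}, and $\kappa=2K+2$.

\begin{algo}[Residual balancing]\label{alg}
Set $q_1=0$, $\lambda=(\log n)/n$, and $p_{1,i}=e^{-2J(t)}$ for $i=(t,u)\in\mathcal I$. Write $\Phi_k=1+\sum_ip_{k,i}$. For the observations $W_1,\ldots,W_n$ of $I_{\rm bal}$ in turn, compute
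\begin{align*}
g_k&=\Phi_k^{-1}\sum_{i\in\mathcal I}p_{k,i}\,\eta_i\,\hat g_i, &
q_{k+1}&=\operatorname{clip}\{(1-\lambda)q_k+g_k\},\\
G_{k,i}&=\tilde m(W_k;u)-q_k(Z_k)u(X_k), &
p_{k+1,i}&=p_{k,i}\exp\{\eta_i(G_{k,i}-\kappa\tau_i)\}.
\end{align*}
Return $\hat q=n^{-1}\sum_{k=1}^nq_k$.
\end{algo}

A direction gains weight when its observed imbalance $G_{k,i}$ exceeds the noise level $\kappa\tau_i$, and $q_k$ then moves along the estimated first stage of that direction. The shrinkage $\lambda$ steers $\hat q$ toward the smallest element of
\[
\mathcal B(\cH)=\{q:\ |q|\leqslant1,\ \ip{a_0-\T^*q}{h-h'}=0\text{ for all }h,h'\in\cH\}.
\]
This set is closed and convex, and it is nonempty by Assumption \ref{asp:bounded}.

\begin{theorem}[Balancing guarantee]\label{thm:balance}
Suppose Assumptions \ref{asp:bounded} and \ref{asp:model} hold, and let $\hat h\in\cH$ depend only on $I_{\rm fit}$. With probability at least $1-C/n$, the output of Algorithm \ref{alg} satisfies
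\begin{equation}\label{eq:balance}
|\ip{a_0-\T^*\hat q}{h-\hat h}|\leqslant C\,\omega_n(\|h-\hat h\|)\qquad\text{for all }h\in\cH.
\end{equation}
Moreover, $\mathbb P\{\ip{\hat q}{\hat q-q_*}>x\}\leqslant C/n+9n^{-x}$ for every $q_*\in\mathcal B(\cH)$ and $x>0$.
\end{theorem}

By \eqref{eq:bias}, the bias of the pair $(\hat h,\hat q)$ is at most $C\omega_n(\|\hat h-h_0\|)$. When $J$ is constant, this is $C(\delta_n\|\hat h-h_0\|+\delta_n^2)$. It is the product bound that an accurate dual fit would provide, although nothing is claimed about $\|a_0-\T^*\hat q\|$.

\subsection{Adaptive Estimation and Inference from the Primal Model}

Theorem \ref{thm:balance} accepts any pilot, including the adaptive adversarial estimator of \citet{tan2026}. To stay within our assumptions, we use a constrained form of the discrepancy principle. On $I_{\rm fit}$, let
\begin{equation}\label{eq:pilot}
\begin{aligned}
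D_n(h)&=\max_{f\in\cF_{\delta_n}}\E_n[2m(W;f)-2h(X)f(Z)-f(Z)^2],\\
\hat h&\in\arg\min\{\|h\|_{2,n}:\ h\in\cH_{\delta_n},\ D_n(h)\leqslant C_1\delta_n^2\},
\end{aligned}
\end{equation}
where $C_1$ is a large numerical constant. If the constraint set is empty, $\hat h$ is any element of $\cH_{\delta_n}$.

\begin{proposition}\label{prop:pilot}
Under Assumptions \ref{asp:bounded} and \ref{asp:model}, $\|\T(\hat h-h_0)\|\leqslant C\delta_n$ with probability at least $1-C/n$. If Assumption \ref{asp:source} also holds, then $\|\hat h-h_0\|\leqslant C(1+R)\delta_n^\alpha$ on the same event.
\end{proposition}

Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of $S(W;\hat h,\hat q)$ over $I_{\rm eval}$.

\begin{theorem}[Rate without a dual model]\label{thm:rate}
For every $P\in\mathcal P(\beta,R)$ and $\xi\in(0,1)$, with probability at least $1-\xi-C/n$,
\[
|\hat\theta-\theta_0|\leqslant C\sqrt{\frac{\log(2/\xi)}n}+C(1+R)\Delta_n .
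\]
\end{theorem}

The enlarged sample size in $\Delta_n$ comes from \eqref{eq:first}. The relevant regressions have outcomes of size $\delta_n^\alpha$, and reducing the noise by this factor is like multiplying the sample size by $\delta_n^{-2\alpha}$.

For inference, fix $\xi\in(0,1)$ and an arbitrarily small floor $\underline\sigma>0$, which guards against degenerate scores. With $z$ the $1-\xi/2$ standard normal quantile, set
\[
\mathrm{CI}_n=\bigl[\hat\theta\pm z\max\{\hat\sigma,\underline\sigma\}/\sqrt n\bigr].
\]

\begin{corollary}\label{cor:normal}
Suppose that $\Delta_n=o(n^{-1/2})$.
\begin{enumerate}
\item[(i)] We have $\liminf_n\inf_{P\in\mathcal P(\beta,R)}\mathbb P(\theta_0\in\mathrm{CI}_n)\geqslant1-\xi$.
\item[(ii)] Let a fixed law $P$ belong to $\mathcal P(\beta,R)$ for all large $n$, and let $\cH$ be fixed or increase with $n$, with union $\cH_\infty$. Let $q^\dagger$ be the minimum-norm element of $\mathcal B(\cH_\infty)$. Then
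\[
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{k\in I_{\rm eval}}\{S(W_k;h_0,q^\dagger)-\theta_0\}+o_p(1)\rightsquigarrow N(0,\sigma_0^2),
\]
where $\sigma_0^2=\operatorname{Var}S(W;h_0,q^\dagger)$, and $\hat\sigma\to\sigma_0$ in probability.
\end{enumerate}
\end{corollary}

If $\cH_\infty-\cH_\infty$ has dense span in $L_2(X)$ and $|q_0|\leqslant1$, then $q^\dagger=q_0$. The influence function is then the one that \citet{bennett2023source} and \citet{tan2026} obtain from two correct models.

Bounded networks with polynomially bounded weights and fixed depth, sparse linear models, and other classes with a Lipschitz parametrization have entropy bounds of the form $J(t)=D_n'\log(n+1/t)$, where $D_n'\geqslant1$ is an effective dimension. Since $\Delta_n\geqslant1/n$, \eqref{eq:Delta} gives $\Delta_n\asymp\delta_n^{1+\alpha}$ for these classes. The hypothesis of Corollary \ref{cor:normal} is then \eqref{eq:old}. Thus the two dual classes and the dual source condition can be removed with no change in the form of the rate condition.

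\subsection{Minimax Optimality}

The next theorem shows that $\Delta_n$ is the right rate for every entropy bound. Set $\ell_n=1$ if $\beta\leqslant1$ and $\ell_n=(\log n)^\beta$ if $\beta>1$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $W=(X,Z,Y,V)$ with $Y,V\in\{-1,1\}$, $m(W;q)=Yq(Z)$, and $\tilde m(W;h)=Vh(X)$. There are a numerical constant $n_0$ and constants $c_\beta>0$ with the following property. For every $\beta>0$, every $n\geqslant n_0$, and every entropy bound $J$, there are classes $\cH,\cF$ on finite sample spaces, with subsets $\cH_t,\cF_t$ of size at most $e^{J(t)}$, such that
\[
\inf_{\tilde\theta}\sup_{P\in\mathcal P(\beta,1)}\mathbb P\Bigl\{|\tilde\theta-\theta_0|\geqslant c_\beta\bigl(n^{-1/2}+\Delta_n/\ell_n\bigr)\Bigr\}\geqslant\frac13 .
\]
The infimum is over all estimators based on the $4n$ observations. If $\beta\leqslant1$ and the dual solution is only required to have $L_2$ norm at most one, the same statement holds with $\delta_n$ in place of $\Delta_n$.
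\end{theorem}

The plug-in estimator already has error $O_p(\delta_n)$ under an $L_2$ bound on the dual solution. By the last statement, no estimator improves on it under that bound alone.

Now take $J(t)=\max\{t^{-\gamma},\log n\}$. For large $n$,
\[
\delta_n=n^{-1/(2+\gamma)},\qquad \Delta_n=n^{-(2+\gamma+2\alpha)/(2+\gamma)^2}.
\]
The last exponent exceeds $1/2$ exactly when $\gamma^2+2\gamma<4\alpha$. Corollary \ref{cor:normal} and Theorem \ref{thm:lower} therefore give a sharp threshold.

\begin{corollary}[Threshold for root-$n$ inference]\label{cor:threshold}
Let $\gamma_*=\sqrt{1+4\alpha}-1$, so that $\gamma_*=\sqrt3-1$ for $\beta\geqslant1$. If $\gamma<\gamma_*$, then $\mathrm{CI}_n$ is uniformly asymptotically valid for all classes with this entropy bound. If $\gamma>\gamma_*$, there is a sequence of such classes for which no estimator is root-$n$ consistent uniformly over $\mathcal P(\beta,1)$.
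\end{corollary}

With two correct models, \eqref{eq:old} holds for $\gamma<2\alpha$. In the nonempty range $\gamma_*<\gamma<2\alpha$, the dual model therefore supplies information that no estimator can replace.

\subsection{Application to Doubly Robust Inference}

Suppose we are also given a dual hypothesis class $\mathcal Q$ and a dual critic class $\mathcal S$ with the same entropy bound. Every assumption and construction has a mirror image, obtained by exchanging $(X,m,\cH,\cF,\T,h_0)$ with $(Z,\tilde m,\mathcal Q,\mathcal S,\T^*,q_0)$. Let $\mathcal P^*(\beta,R)$ be the mirror image of $\mathcal P(\beta,R)$. Let $\check q$ be the mirror image of the pilot \eqref{eq:pilot}, and let $\check h$ be the function that the mirrored algorithm builds from $\check q$.

We say that $\check q$ \emph{passes} if it already balances $\cH$ on $I_{\rm reg}$, that is, if
\[
\bigl|\E_n[\tilde m(W;u)-\check q(Z)u(X)]\bigr|\leqslant C_2\tau_i\qquad\text{for all }i=(t,u)\in\mathcal I,
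\]
where $C_2$ is a large numerical constant. We say that $\hat h$ passes if the mirrored condition holds. Select
\[
(h^{\rm dr},q^{\rm dr})=
\begin{cases}
(\hat h,\hat q)&\text{if $\check q$ fails},\\
(\check h,\check q)&\text{if $\check q$ passes and $\hat h$ fails},\\
(\hat h,\check q)&\text{if both pass},
\end{cases}
\]
and compute $\hat\theta$, $\hat\sigma$, and $\mathrm{CI}_n$ from this pair.

\begin{theorem}[Doubly robust inference]\label{thm:dr}
For this estimator, Theorem \ref{thm:rate} and Corollary \ref{cor:normal}(i) hold with $\mathcal P(\beta,R)\cup\mathcal P^*(\beta,R)$ in place of $\mathcal P(\beta,R)$. For laws in this union that satisfy both Assumption \ref{asp:model} and its mirror image, the selected pair is $(\hat h,\check q)$ with probability at least $1-C/n$, and $\Delta_n$ may be replaced by $\delta_n^{1+\alpha}$.
\end{theorem}

The procedure thus reduces to the usual DR estimator when both models are correct. The tests do not have to detect a wrong model, because a wrong pilot that passes is already an adequate weight.

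\section{Conclusion}

A model for one inverse problem suffices for root-$n$ inference on linear functionals when its classes are small enough and the other problem has a bounded solution. The minimax remainder is the critical radius of the modeled side at an enlarged sample size. It equals the usual doubly robust remainder for logarithmic entropy and is strictly larger for polynomial entropy. Our results are statistical: the procedure enumerates nets, and it takes the entropy and supremum bounds as inputs. We leave open an efficient implementation, the logarithmic gap for $\beta>1$, and inference at the boundary $\gamma=\gamma_*$. The lower bound concerns the worst class with a given $L_2$ entropy, so particular classes may allow more.

\appendix

\section{Proof of the Balancing Guarantee}

We condition on $I_{\rm fit}$ in this section, so $\hat h$ and $\mathcal I$ are fixed. We use Bernstein's inequality with a union bound in the following form. Fix $t$ and a family of at most $e^{8J(t)}$ functions $\varphi$ bounded by $8$. With probability at least $1-2e^{-2J(t)}\geqslant1-2n^{-2}$, every member satisfies
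\begin{equation}\label{eq:bern}
|(\E_n-\E)\varphi|\leqslant C\{d(t)\|\varphi\|+d(t)^2\}.
\end{equation}
Fewer than $n$ scales $t$ occur in $\mathcal I$, so a union bound over them costs probability at most $2/n$.

\begin{lemma}[First stage in $L_1$]\label{lem:first}
With probability at least $1-C/n$, every $i=(t,u)\in\mathcal I$ satisfies
\begin{equation}\label{eq:tau}
\tau_i/C\leqslant t+d(t)\|u\|+d(t)^2\leqslant C\tau_i .
\end{equation}
Under Assumption \ref{asp:model}, there is a numerical constant $K\geqslant1$ such that, on the same event,
\begin{equation}\label{eq:K}
\|\hat g_i-\T u\|_1\leqslant K\tau_i,\qquad \max\{\|u\|^2,\|\hat g_i\|^2\}\leqslant K\Sigma_i .
\end{equation}
\end{lemma}

\begin{proof}
Write $d=d(t)$. Apply \eqref{eq:bern} to the functions $u^2$ and $(u-g)\operatorname{sign}(g'-g'')$ with $g,g',g''\in\mathcal G_t$. There are at most $4e^{7J(t)}$ of them. The first family gives $|\|u\|_{2,n}^2-\|u\|^2|\leqslant C(d\|u\|+d^2)$. Treating the cases $\|u\|\geqslant d$ and $\|u\|<d$ separately, we get $|\|u\|_{2,n}-\|u\||\leqslant Cd$. This proves \eqref{eq:tau} and $\|u\|^2\leqslant C\Sigma_i$.

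By closedness, $\T(h-\hat h)=\T(h_0-\hat h)-\T(h_0-h)\in\cF-\cF$. Hence some $g^\circ\in\mathcal G_t$ has $\|g^\circ-\T u\|\leqslant2t$. It follows that $\|g^\circ\|\leqslant\|u\|+2t$, and that $|\E[(u-g^\circ)\psi]|\leqslant2t$ for every function $\psi$ of $Z$ bounded by one. Therefore
\[
\Gamma_i(\hat g_i)\leqslant\Gamma_i(g^\circ)\leqslant2t+C\{d(2\|u\|+2t)+d^2\}\leqslant C\tau_i .
\]
Put $x=\|\hat g_i-g^\circ\|_1$ and $\psi=\operatorname{sign}(\hat g_i-g^\circ)$. Since $|\hat g_i-g^\circ|\leqslant4$, we have $\|\hat g_i\|\leqslant\|u\|+2t+2\sqrt x$. Using \eqref{eq:bern} again,
\begin{align*}
x&=\E[(u-g^\circ)\psi]-\E[(u-\hat g_i)\psi]\\
&\leqslant2t+\Gamma_i(\hat g_i)+C\{d(\|u\|+\|\hat g_i\|)+d^2\}\leqslant C\tau_i+Cd\sqrt x .
\end{align*}
As $d^2\leqslant\tau_i$, this gives $x\leqslant C\tau_i$. The two bounds on $\hat g_i$ follow.
\end{proof}

\begin{lemma}[From nets to the class]\label{lem:net}
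Suppose Assumptions \ref{asp:bounded} and \ref{asp:model} and \eqref{eq:tau} hold. If $|q|\leqslant1$ and $\ip{a_0-\T^*q}{u}\leqslant C\tau_i$ for all $i=(t,u)\in\mathcal I$, then $q$ satisfies \eqref{eq:balance}.
\end{lemma}

\begin{proof}
Fix $h\in\cH$ and put $s=\|h-\hat h\|$. Since $\|a_0-\T^*q\|\leqslant2$, the left side of \eqref{eq:balance} is at most $4$. So in the infimum defining $\omega_n(s)$ it suffices to treat $t\leqslant1$ with $d(t)\leqslant1$. Let $t'\geqslant t$ be the smallest number of the form $2^{-j}$ with $0\leqslant j\leqslant\lceil\log_2n\rceil$. Then $d(t')\leqslant d(t)$ and $t'\leqslant2t+1/n\leqslant2t+d(t)^2$. Choose $h'\in\cH_{t'}$ within $t'$ of $h$. Both pairs $(t',\pm(h'-\hat h))$ belong to $\mathcal I$, so
\[
|\ip{a_0-\T^*q}{h-\hat h}|\leqslant2t'+C\{t'+d(t)(s+t')+d(t)^2\}\leqslant C\{t+s\,d(t)+d(t)^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
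Condition also on $I_{\rm reg}$, and work on the event of Lemma \ref{lem:first}. Fix $q_*\in\mathcal B(\cH)$. Let $\E_k$ denote expectation given $W_1,\ldots,W_{k-1}$. These observations determine $p_{k,i}$, $g_k$, $q_k$, and also $q_{k+1}$. We show that any expected growth of $\Phi_k$ is offset by a decrease of $\|q_k-q_*\|$.

\emph{Step 1: the weights.} We have $|G_{k,i}|\leqslant4$ and $\E_kG_{k,i}^2\leqslant4\|u\|^2\leqslant4K\Sigma_i$. Because $u\in\cH-\cH$ and $|q_*-q_k|\leqslant2$, \eqref{eq:K} gives
\[
\mu_{k,i}:=\E_kG_{k,i}=\ip{a_0-\T^*q_k}{u}=\ip{q_*-q_k}{\T u}\leqslant\ip{q_*-q_k}{\hat g_i}+2K\tau_i .
\]
Put $y=\eta_i(G_{k,i}-\kappa\tau_i)$. Since $\tau_i\leqslant\min\{4,\Sigma_i\}$, we have $y\leqslant4\eta_i\leqslant1$ and
\[
\E_ky^2\leqslant2\eta_i^2(4K\Sigma_i+\kappa^2\tau_i^2)\leqslant8(K+\kappa^2)\eta_i^2\Sigma_i=\eta_i\tau_i .
\]
The inequality $e^y\leqslant1+y+y^2$, valid for $y\leqslant1$, and $\kappa=2K+2$ yield
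\[
\E_kp_{k+1,i}\leqslant p_{k,i}\{1+\eta_i\ip{q_*-q_k}{\hat g_i}-\eta_i\tau_i\}.
\]
The numbers $p_{k,i}/\Phi_k$ sum to at most one. By Cauchy--Schwarz and \eqref{eq:K},
\[
\|g_k\|^2\leqslant\Phi_k^{-1}\sum_ip_{k,i}\,\eta_i^2K\Sigma_i\leqslant\Phi_k^{-1}\sum_ip_{k,i}\,\eta_i\tau_i .
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:Phi}
\E_k\Phi_{k+1}\leqslant\Phi_k\exp\{\ip{q_*-q_k}{g_k}-\|g_k\|^2\}.
\end{equation}

\emph{Step 2: the supermartingale.} Clipping does not increase the pointwise distance to $q_*$. Also $\frac12\|g_k-\lambda q_k\|^2\leqslant\|g_k\|^2+\lambda^2$. Hence
\begin{equation}\label{eq:dist}
\tfrac12\|q_{k+1}-q_*\|^2\leqslant\tfrac12\|q_k-q_*\|^2-\ip{q_*-q_k}{g_k}+\|g_k\|^2-\lambda\ip{q_k}{q_k-q_*}+\lambda^2 .
\end{equation}
The terms in $g_k$ cancel between \eqref{eq:Phi} and \eqref{eq:dist}. Therefore
\[
M_k=\Phi_k\exp\Bigl\{\tfrac12\|q_k-q_*\|^2+\lambda\sum_{j<k}\ip{q_j}{q_j-q_*}-(k-1)\lambda^2\Bigr\}
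\]
is a supermartingale. We have $\Phi_1\leqslant1+2(\lceil\log_2n\rceil+1)/n\leqslant2$ and $n\lambda^2\leqslant1$. By convexity, $\sum_{k\leqslant n}\ip{q_k}{q_k-q_*}\geqslant n\ip{\hat q}{\hat q-q_*}$. So $\E M_{n+1}\leqslant M_1$ implies
\begin{equation}\label{eq:key}
\E\bigl[\Phi_{n+1}\,n^{\ip{\hat q}{\hat q-q_*}}\bigr]\leqslant2e^{3/2}\leqslant9 .
\end{equation}
Since $\Phi_{n+1}\geqslant1$, Markov's inequality proves the second claim of the theorem.

\emph{Step 3: balance.} We have $\ip{\hat q}{\hat q-q_*}\geqslant\|\hat q\|^2-\|\hat q\|\geqslant-1/4$. By \eqref{eq:key}, $\Phi_{n+1}\leqslant n^2$ with probability at least $1-9/n$. On this event $\log p_{n+1,i}\leqslant2J(t)$ for every $i$, that is,
\[
\eta_i\sum_kG_{k,i}\leqslant n\kappa\eta_i\tau_i+4J(t).
\]
Next, $\E_ke^{-\eta_iG_{k,i}}\leqslant1-\eta_i\mu_{k,i}+4K\eta_i^2\Sigma_i\leqslant e^{-\eta_i\mu_{k,i}+\eta_i\tau_i}$. Iterating this bound and applying Markov's inequality gives
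\[
\eta_i\sum_k(\mu_{k,i}-G_{k,i})\leqslant n\eta_i\tau_i+3J(t)
\]
except with probability $e^{-3J(t)}$. These probabilities sum to at most $1/n$ over $\mathcal I$. Add the last two displays and divide by $n\eta_i$. Since $d(t)^2\Sigma_i\leqslant2\tau_i^2$,
\[
\ip{a_0-\T^*\hat q}{u}=\frac1n\sum_k\mu_{k,i}\leqslant(\kappa+1)\tau_i+\frac{7d(t)^2}{\eta_i}\leqslant C\tau_i
\]
for all $i\in\mathcal I$. Lemma \ref{lem:net} completes the proof.
\end{proof}

\section{Proofs for Estimation and Inference}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
Write $\delta=\delta_n$, so that $d(\delta)=\delta$, and put $f_h=\T(h_0-h)$. Apply \eqref{eq:bern} to the functions $2m(W;f)-2hf-f^2$ and $h^2-h'^2$, for $f\in\cF_\delta$ and $h,h'\in\cH_\delta$. The former has mean $2\ip{f_h}f-\|f\|^2$ and norm at most $5\|f\|$, so its deviation is at most $\frac12\|f\|^2+C\delta^2$. Thus
\[
\max_{f\in\cF_\delta}\{2\ip{f_h}f-\tfrac32\|f\|^2\}-C\delta^2\leqslant D_n(h)\leqslant2\|f_h\|^2+C\delta^2 .
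\]
Take $h^\circ\in\cH_\delta$ within $\delta$ of $h_0$. The upper bound shows that $h^\circ$ is feasible when $C_1$ is large. Take $f\in\cF_\delta$ within $\delta$ of $f_{\hat h}$. The lower bound gives $\frac12\|f\|^2-2\delta\|f\|\leqslant C\delta^2$, and hence $\|f_{\hat h}\|\leqslant C\delta$.

Let $e=\hat h-h^\circ$, so $\|\T e\|\leqslant C\delta$. Minimality of $\|\hat h\|_{2,n}$ and \eqref{eq:bern} give $\|\hat h\|^2-\|h^\circ\|^2\leqslant C(\delta\|e\|+\delta^2)$. H\"older's inequality for the spectral measure of $\T^*\T$, with $\|\T\|\leqslant1$, gives
\[
|\ip{h_0}e|\leqslant R\|(\T^*\T)^{b/2}e\|\leqslant R\|\T e\|^b\|e\|^{1-b}.
\]
This is the variational source inequality used by \citet{tan2026}. Therefore
\[
\|e\|^2=\|\hat h\|^2-\|h^\circ\|^2-2\ip{h^\circ}e\leqslant C\{\delta\|e\|+\delta^2+R\delta^b\|e\|^{1-b}\},
\]
which implies $\|e\|\leqslant C(1+R)\delta^\alpha$.
\end{proof}

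\begin{proof}[Proof of Theorem \ref{thm:rate}]
At $t=\Delta_n$ we have $d(t)=\Delta_n\delta_n^{-\alpha}$. Also $d(t)^2\leqslant\Delta_n$, because $\Delta_n\leqslant\delta_n\leqslant\delta_n^{2\alpha}$. Hence $\omega_n(\delta_n^\alpha)\leqslant3\Delta_n$. The function $\omega_n$ is nondecreasing, and $\omega_n(as)\leqslant a\,\omega_n(s)$ for $a\geqslant1$. By \eqref{eq:bias}, Theorem \ref{thm:balance} at $h=h_0$, and Proposition \ref{prop:pilot}, with probability at least $1-C/n$,
\begin{equation}\label{eq:biasbound}
\bigl|\E[\hat\theta\mid I_{\rm fit},I_{\rm reg},I_{\rm bal}]-\theta_0\bigr|\leqslant C\omega_n(\|\hat h-h_0\|)\leqslant C(1+R)\Delta_n .
\end{equation}
Since $|S|\leqslant3$, Hoeffding's inequality on $I_{\rm eval}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
(i) Condition on the first three samples. Let $\sigma_n^2$ be the conditional variance of the score, and let $N_n=\sqrt n(\E_n-\E)S(W;\hat h,\hat q)$ on $I_{\rm eval}$. Uniformly in $P$, \eqref{eq:biasbound} gives $\sqrt n(\hat\theta-\theta_0)=N_n+o_p(1)$, and boundedness gives $\hat\sigma-\sigma_n=o_p(1)$. Put $s=z\underline\sigma\sqrt\xi/2$. If $\sigma_n\leqslant s$, Chebyshev's inequality gives $\mathbb P(|N_n|>z\underline\sigma/2)\leqslant\xi$. If $\sigma_n>s$, the Berry--Esseen theorem shows that the distribution function of $N_n/\sigma_n$ is within $C/(s\sqrt n)$ of the standard normal one. In both cases the probability of noncoverage is at most $\xi+o(1)$.

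(ii) By \eqref{eq:Delta}, $\delta_n\to0$, and $\omega_n(2)\leqslant4\delta_n$. Theorem \ref{thm:balance} with $q_*=q^\dagger$ therefore gives
\begin{equation}\label{eq:weak}
\sup_{h,h'\in\cH}|\ip{a_0-\T^*\hat q}{h-h'}|+\max\{\ip{\hat q}{\hat q-q^\dagger},0\}\to0
\end{equation}
in probability. Every subsequence has a further subsequence along which \eqref{eq:weak} holds almost surely. Fix such a realization. The set $\{|q|\leqslant1\}$ is weakly compact in $L_2(Z)$, and every weak limit point $q'$ of $\hat q$ lies in $\mathcal B(\cH_\infty)$. Minimality of $q^\dagger$ gives $\ip{q^\dagger}{q'-q^\dagger}\geqslant0$. Hence
\[
\limsup\|\hat q-q^\dagger\|^2=\limsup\{\ip{\hat q}{\hat q-q^\dagger}-\ip{q^\dagger}{\hat q-q^\dagger}\}\leqslant0 .
\]
It follows that $\|\hat q-q^\dagger\|=o_p(1)$. By Assumption \ref{asp:bounded} and Proposition \ref{prop:pilot},
\[
\|S(\cdot;\hat h,\hat q)-S(\cdot;h_0,q^\dagger)\|\leqslant2\|\hat h-h_0\|+2\|\hat q-q^\dagger\|=o_p(1).
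\]
Thus $\sigma_n\to\sigma_0$ in probability. By the conditional Chebyshev inequality, $N_n=\sqrt n(\E_n-\E)S(W;h_0,q^\dagger)+o_p(1)$. The last score has mean $\theta_0$ by \eqref{eq:bias}, and the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dr}]
Given $I_{\rm fit}$, the pilot $\check q$ is fixed. By \eqref{eq:bern} and \eqref{eq:tau}, which need neither model, with probability at least $1-C/n$,
\begin{equation}\label{eq:test}
\bigl|\E_n[\tilde m(W;u)-\check q(Z)u(X)]-\ip{a_0-\T^*\check q}u\bigr|\leqslant C\tau_i\qquad\text{for all }i\in\mathcal I .
\end{equation}
We work on this event, its mirror image, and the events of Theorem \ref{thm:balance} and Proposition \ref{prop:pilot} for whichever models are correct.

Suppose the mirror image of Assumption \ref{asp:model} holds. Proposition \ref{prop:pilot} gives $|\ip{a_0-\T^*\check q}u|\leqslant C\delta_n\|u\|$. If $t\geqslant\delta_n$, then $\delta_n\|u\|\leqslant2t$. If $t<\delta_n$, then $\delta_n\|u\|\leqslant d(t)\|u\|$. In both cases the imbalance is at most $C\tau_i$, so $\check q$ passes when $C_2$ is large. By symmetry, $\hat h$ passes under Assumption \ref{asp:model}.

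Now let $P\in\mathcal P(\beta,R)$. Since $\hat h$ passes, either the selected pair is $(\hat h,\hat q)$, or it is $(\hat h,\check q)$ and $\check q$ has passed. In the first case $q^{\rm dr}$ satisfies \eqref{eq:balance} by Theorem \ref{thm:balance}. In the second case it does so by \eqref{eq:test} and Lemma \ref{lem:net}. So \eqref{eq:biasbound} holds in both cases. If $P\in\mathcal P^*(\beta,R)$, then $\check q$ passes and the mirrored argument applies. The proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:normal}(i) use nothing further about the pair except that it is bounded and independent of $I_{\rm eval}$.

If Assumption \ref{asp:model} and its mirror image both hold, both pilots pass. By \eqref{eq:bias}, the bias is at most the strong error of the pilot with a source condition times the weak error of the other. This product is at most $C(1+R)\delta_n^{1+\alpha}$.
\end{proof}

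\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the two terms separately and use the classes for the larger one. For the term $n^{-1/2}$, let $X$ and $Z$ be constant, $Y=1$, $\cH=\{1\}$, and $\cF=\{0\}$. Then $\theta_0=\E V$, and the claim is the two-point bound for a Bernoulli mean.

For the other term, write
\[
\delta=\delta_n,\qquad \Delta=\Delta_n,\qquad \epsilon=\delta^\alpha,\qquad \sigma=\delta/\epsilon,\qquad \nu=\Delta/\epsilon .
\]
Then $\nu\leqslant\sigma\leqslant\epsilon\leqslant1$, $J(\delta)=n\delta^2$, and $J(\Delta)=n\nu^2$. We construct two hypotheses whose difference has a first stage with two undetectable parts. One part lives on a rare stratum and makes the source condition hold. The other lives on a common stratum and moves $\theta_0$.

\emph{Step 1: a reference law.} Choose an integer $L\geqslant1$ with $\epsilon/2\leqslant2^{-L}\leqslant\epsilon$. Let $(A,A')\in\{0,\ldots,L\}^2$ have probabilities $\pi_{aa'}\propto4^{-\max\{a,a'\}}$ when $|a-a'|\leqslant1$ or $\{a,a'\}=\{0,L\}$, and $\pi_{aa'}=0$ otherwise. Each row has at most three nonzero entries, so the normalizing constant lies in $[1,4]$. The common marginal therefore satisfies $4^{-a}/4\leqslant\pi_a\leqslant3\cdot4^{-a}$.

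Take disjoint sets $\mathcal N_1,\mathcal N_2,\mathcal N_3$ of integers larger than one, with
\[
|\mathcal N_1|=\lceil e^{J(\Delta)/4}\rceil,\qquad |\mathcal N_2|=\lceil e^{J(\delta)/4}\rceil,\qquad |\mathcal N_3|=4^{4n}.
\]
Let $X=(A,(U_j)_j)$ and $Z=(A',(U'_j)_j)$, where $j$ ranges over a finite symmetric interval of integers containing these sets. Under the reference law $P_\circ$, the variables $U_j,U_j',Y,V$ are independent uniform signs, independent of $(A,A')$. The functions
\[
x_a[j]=\mathbf 1\{A=a\}U_j/\sqrt{\pi_a},\qquad z_a[j]=\mathbf 1\{A'=a\}U'_j/\sqrt{\pi_a}
\]
form orthonormal systems, and they are bounded by $2^{a+1}$. Put
\[
e_0=x_0[0],\qquad e_1=x_0[1],\qquad e_2=x_L[1],\qquad u=\epsilon(e_1+e_2).
\]
Then $|u|\leqslant4$.

\emph{Step 2: the alternatives.} Fix $s\in\{-1,1\}$ and $\iota=(j_1,j_2,l)\in\mathcal N_1\times\mathcal N_2\times\mathcal N_3$. Define
\[
v_1=z_0[j_1],\qquad v_2=z_L[j_2],\qquad y_k=z_k[l]\ \ (0\leqslant k\leqslant L),\qquad y_{L+1}=v_2 .
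\]
Write $v\otimes e$ for the operator $h\mapsto\ip eh\,v$, whose kernel is $e(x)v(z)$. With $\chi=\mathbf 1\{\beta>1\}$, let
\begin{align*}
\cK={}&\nu\,v_1\otimes e_1+2\sigma\,v_2\otimes e_2+\sigma\,y_L\otimes(e_1-e_2)\\
&+\chi\Bigl\{s\,y_0\otimes e_0+\sum_{k=0}^L(y_k-y_{k+1})\otimes x_k[l]+v_1\otimes x_0[-l]\Bigr\},
\end{align*}
and denote its kernel by $\cK(x,z)$. For $\varrho\in(0,1/20]$ to be chosen, set $h_s=\varrho(su+\chi e_0)$ and $q_*=v_1/2$. Both are bounded by one, and
\begin{equation}\label{eq:images}
\cK h_s=s\varrho(\Delta v_1+2\delta v_2+\chi y_0),\qquad \cK^*q_*=\tfrac12(\nu e_1+\chi x_0[-l]).
\end{equation}
Let $P_{s,\iota}$ have density $1+\phi$ with respect to $P_\circ$, where
\[
\phi=c\Bigl\{\frac{\pi_A\pi_{A'}}{\pi_{AA'}}\cK(X,Z)+Y(\cK h_s)(Z)+V(\cK^*q_*)(X)\Bigr\}
\]
and $c\in(0,1)$ is a small numerical constant.

Every term $\zeta\,z_{a'}[j']\otimes x_a[j]$ of $\cK$ has $\pi_{aa'}>0$. Its contribution to $\phi/c$ is supported on $\{A=a,A'=a'\}$ and has
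\begin{equation}\label{eq:size}
\text{supremum at most }12|\zeta|2^{|a-a'|},\qquad L_2(P_\circ)\text{ norm at most }6|\zeta|2^{-\min\{a,a'\}}.
\end{equation}
The only term that can have $|a-a'|>1$ is $\sigma y_L\otimes e_1$, and $\sigma2^L\leqslant2$. A bounded number of terms is active at each $(a,a')$, and the functions in \eqref{eq:images} are bounded by $C$. So $|\phi|\leqslant Cc\leqslant1/2$ for small $c$. Each term of $\phi$ has mean zero given $X$ and also given $Z$. Thus $P_{s,\iota}$ is a probability law under which $X$ and $Z$ keep their marginal laws.

Under $P_{s,\iota}$ we have $\T=\T_\circ+c\cK$, where $\T_\circ$ is the operator of $P_\circ$. The operator $\T_\circ$ maps functions of $A$ to functions of $A'$ and vanishes on their orthogonal complement. The sum is therefore an orthogonal direct sum. Moreover,
\[
r_0=\E[Y\mid Z]=c\cK h_s=\T h_s,\qquad a_0=\E[V\mid X]=c\cK^*q_*=\T^*q_* .
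\]
Hence Assumption \ref{asp:bounded} holds, and
\begin{equation}\label{eq:sep}
\theta_0=\ip{q_*}{\T h_s}=sc\varrho\Delta/2 .
\end{equation}

\emph{Step 3: the source condition.} Negative powers of $\T^*\T$ are taken on $(\ker\T)^\perp$. First let $\beta\leqslant1$. Since $\cK^*(y_L+v_2)=\sigma(e_1+e_2)$, we have $h_s=\T^*\mu$ for some $\mu$ with $\|\mu\|=\|h_s\|/(c\sigma)$. So $h_s$ is the minimum-norm solution, and $\|(\T^*\T)^{-1/2}h_s\|\leqslant\|\mu\|$. H\"older's inequality and $\sigma^\beta=\epsilon$ give
\[
\|(\T^*\T)^{-\beta/2}h_s\|\leqslant\|h_s\|^{1-\beta}\|\mu\|^\beta=\sqrt2\,\varrho\,c^{-\beta}.
\]

Now let $\beta>1$, so that $\sigma=\epsilon$. Then $\cK^*\sum_{k=0}^{L+1}y_k=u+se_0$. Hence $h_s$ lies in the range of $\cK^*$ and is again the minimum-norm solution. Every element of the range of $\cK$ has the form $y=\zeta_*v_1+\sum_{k=0}^{L+1}\zeta_ky_k$. The coordinates of $\cK^*y$ along $x_0[-l]$, $e_0$, and the $x_k[l]$ give
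\[
\|\cK^*y\|^2\geqslant\zeta_*^2+\zeta_0^2+\sum_{k=0}^L(\zeta_k-\zeta_{k+1})^2\geqslant\frac{\|y\|^2}{(L+2)^2}.
\]
The last step writes each $\zeta_k$ as a telescoping sum and applies Cauchy--Schwarz. The nonzero singular values of $c\cK$ are thus at least $c/(L+2)$, and
\[
\|(\T^*\T)^{-\beta/2}h_s\|\leqslant\sqrt3\,\varrho\,\{(L+2)/c\}^\beta .
\]
Since $\delta\geqslant n^{-1/2}$, we have $L+2\leqslant C\log n$. In both cases Assumption \ref{asp:source} holds with $R=1$ for $\varrho=c'_\beta/\ell_n$, where $c'_\beta>0$ depends only on $\beta$.

\emph{Step 4: the classes.} Let
\[
\cH=\{h_1,h_{-1}\},\qquad \cF=\{0\}\cup\{\pm2c\varrho(\Delta z_0[j_1]+2\delta z_L[j_2]):j_1\in\mathcal N_1,\ j_2\in\mathcal N_2\}.
\]
These classes do not depend on $(s,\iota)$, and their elements are bounded by one. Closedness holds because $\T(h_s-h_{-s})=2sc\varrho\,\cK u$ and $\cK u=\Delta v_1+2\delta v_2$. Take $\cH_t=\cH$, and choose $\cF_t$ as follows.
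\begin{itemize}
\item For $t\geqslant\delta$, the set $\{0\}$ is a $t$-net.
\item For $\Delta\leqslant t<\delta$, fixing one value of $j_1$ gives a $t$-net of size $2|\mathcal N_2|+1\leqslant e^{J(\delta)}$.
\item For $t<\Delta$, the whole class has size $2|\mathcal N_1||\mathcal N_2|+1\leqslant9e^{J(\Delta)/2}\leqslant e^{J(\Delta)}$.
\end{itemize}
Here we used $e^J\geqslant n\geqslant81$. As $J$ is nonincreasing, $|\cF_t|\leqslant e^{J(t)}$ for all $t$. Thus every $P_{s,\iota}$ belongs to $\mathcal P(\beta,1)$.

\emph{Step 5: indistinguishability.} Decompose $\phi=\phi_0+\phi_1+\phi_2+\phi_3$. The part $\phi_3$ collects the terms containing $U_l$, $U_{-l}$, or $U'_l$. Among the other terms, $\phi_1$ collects those containing $U'_{j_1}$, and $\phi_2$ those containing $U'_{j_2}$. What remains is $\phi_0=c\nu Ve_1/2$, which does not depend on $(s,\iota)$ and is bounded by $1/2$. By \eqref{eq:images} and \eqref{eq:size},
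\[
\E_\circ\phi_1^2\leqslant Cc^2(\nu^2+\Delta^2)\leqslant Cc^2J(\Delta)/n,\qquad
\E_\circ\phi_2^2\leqslant Cc^2(\sigma^2\epsilon^2+\delta^2)\leqslant Cc^2J(\delta)/n .
\]
Let $Q$ have density $1+\phi_0$. For fixed $s$ and two indices $\iota,\iota'$,
\[
\Lambda(\iota,\iota'):=\int\frac{dP_{s,\iota}\,dP_{s,\iota'}}{dQ}=1+\E_\circ\frac{(\phi^\iota-\phi_0)(\phi^{\iota'}-\phi_0)}{1+\phi_0}\leqslant3 .
\]
Suppose $l\neq l'$. The denominator contains none of the signs indexed by $\iota$ or $\iota'$, so a product in which such a sign occurs once has mean zero. Only $\phi_1^\iota\phi_1^{\iota'}$ with $j_1=j_1'$ and $\phi_2^\iota\phi_2^{\iota'}$ with $j_2=j_2'$ remain. For small $c$, therefore,
\[
\Lambda(\iota,\iota')^{4n}\leqslant\exp\bigl[\tfrac18J(\Delta)\mathbf 1\{j_1=j_1'\}+\tfrac18J(\delta)\mathbf 1\{j_2=j_2'\}\bigr].
\]
Let $\bar P_s$ be the uniform mixture of $P_{s,\iota}^{\otimes4n}$ over $\iota$. Averaging over independent $\iota$ and $\iota'$ gives
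\[
\int\frac{(d\bar P_s)^2}{dQ^{\otimes4n}}\leqslant\bigl(1+e^{-J(\Delta)/8}\bigr)\bigl(1+e^{-J(\delta)/8}\bigr)+(3/4)^{4n}\leqslant1+Cn^{-1/8}.
\]
For $n\geqslant n_0$, both mixtures are within $1/6$ of $Q^{\otimes4n}$ in total variation, and so within $1/3$ of each other. Any test of $s$ then errs with probability at least $1/3$ under some $P_{s,\iota}$. By \eqref{eq:sep}, the test $\operatorname{sign}(\tilde\theta)$ is correct whenever $|\tilde\theta-\theta_0|<c\varrho\Delta/2$. This proves the first claim.

For the second claim, let $\beta\leqslant1$ and take $q_*=v_2$, which has $L_2$ norm one. The only change in $\phi$ is that $\phi_0=2c\sigma Ve_2$. This term is bounded by $8c$ and again does not depend on $(s,\iota)$. Steps 3--5 are unchanged, and \eqref{eq:sep} becomes $\theta_0=2sc\varrho\delta$.
\end{proof}

\end{document}
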